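\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\DY}{\Delta\calY}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\ex}{\mathbb{E}}

\title{Near-Optimal Flexible Routing on Large Label Spaces\\ via Label-Free Partitions}
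\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flexible router is trained once and then serves any loss function and any prices, by best-responding to a predicted mixture over label distributions. \citet{peale} build one by binning the inputs and storing the annotations in each bin. We determine which bins to use, and whether any other way of learning the mixtures can do better. Take any non-atomic input distribution and any benchmark class of routers that has finite VC dimension and is closed under relabeling of actions. Suppose $n$ calibration inputs come with their label distributions, and the number of labels is at least logarithmic in $n$. We show that the minimax expected regret over bounded proper losses equals, up to one logarithmic factor, an explicit nearest-neighbor statistic of \emph{unlabeled} data. The upper bound is attained by binning on a partition computed without labels, and holds for label spaces of every size. The lower bound applies to every learner of higher-order predictors. As a consequence, on large label spaces the worst-case sample complexity has exponent exactly $s+2$, where $s$ is the dual VC density of the class. Competing with single-feature thresholds on $D$ features takes $(\Theta(1/\eps))^{D+2}$ samples, although $O(\log(2D)/\eps^2)$ suffice when the task is known during training.
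\end{abstract}

\section{Introduction}

A system with a cheap model and an expensive oracle must decide, for each query, whether to answer with the cheap model, pay for the oracle, or abstain. The right decision depends on the loss function and on the prices, and both tend to change after deployment. \citet{peale} proposed a way to avoid retraining. One learns a \emph{higher-order predictor} \citep{ahdritz}, which maps each input to a mixture over label distributions. For any later loss, the mixture gives estimates of the reducible and irreducible loss, and the router takes the action with the lowest estimated cost.

Their learner, Bin-and-Estimate, partitions the inputs and uses the empirical mixture in each bin. Its guarantee is relative to routers that are constant on the bins, so much depends on the partition, which they choose heuristically. A supervised router has no such restriction: it can search a rich class of rules that use all the features. This leaves two questions. If we want to compete with a given class $\calC$ of routers, which partition should we use? And should we be binning at all, when we could fit the mixtures to the annotations with a neural network, an ensemble, or a multicalibration algorithm?

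\paragraph{Our contribution}
We answer both questions, class by class and distribution by distribution, once the number $d$ of labels is at least logarithmic in the number $n$ of calibration points. Given a distribution $\mu$ over routers, let $\rho_\mu(x,x')$ be the probability that a router drawn from $\mu$ treats $x$ and $x'$ differently. Draw unlabeled inputs $x,z_1,\dots,z_n$ and set
\[
\Gamma_n=\sup_\mu\ \ex\Big[\min_{j\le n}\big\{\rho_\mu(x,z_j)+\sqrt{j/n}\big\}\Big].
\]
Our main result (Theorem~\ref{thm:main}) has two parts. In both, calibration points come with their true label distributions, and regret means expected regret for the worst fixed task.
\begin{itemize}
\item \textbf{A partition that needs no labels.} For every finite class $\calC$, a short algorithm turns unlabeled inputs into a random partition on which Bin-and-Estimate has regret at most $6\Gamma_n$ against $\calC$. This covers every $[0,1]$-valued proper loss and all prices, with no dependence on $d$.
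\item \textbf{No higher-order predictor does much better.} Suppose $\calC$ is closed under relabeling of actions, the input distribution is non-atomic, and $d\ge\max\{3,\ln n\}$. Then every learner whose router best-responds to a predicted mixture has regret $\Omega(\Gamma_n/\ln(4/\Gamma_n))$, however it uses the labels and however long it runs.
\end{itemize}

\paragraph{Consequences}
The characterization extends to classes of finite VC dimension and gives the price of flexibility on large label spaces. Supervised routing is governed by the VC dimension of $\calC$. Flexible routing is governed by a dual quantity: if $m$ routers can cut the input space into about $m^s$ cells, the worst-case sample complexity has exponent exactly $s+2$ (Theorem~\ref{thm:exponent}). The gap between the two can be doubly exponential. Rules that threshold one of $D$ features have VC dimension $O(\log 2D)$, but for uniform features their minimax flexible regret is $\Theta(n^{-1/(D+2)})$, with universal constants (Theorem~\ref{thm:stumps}). The same quantity $\Gamma_n$ also characterizes per-loss omniprediction with finitely many actions when $d\ge 2n^2$ (Corollary~\ref{cor:omni}).

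\paragraph{Techniques}
The lower bound lets the loss function act as the key of a one-time pad. The labels then tell the learner nothing about where routing pays off, and its estimate of the reducible loss becomes an affine function of the true reducible losses at the calibration points. Properness makes this function nonnegative. From these two facts we deduce that every good flexible router contains a local averaging rule. The upper bound shows that a weighted Voronoi partition matches every such rule.

\section{Related Work}

\textbf{Flexible routing.} \citet{peale} show that higher-order calibration gives low regret against routers that are functions of the weak model's prediction. They also bound the cost of a partition by the spread of the reducible loss within its bins. That criterion depends on the loss, so it cannot be applied before the loss is known. They name more efficient learning of higher-order predictors as a main open direction. \citet{uniroute} route to previously unseen language models using errors averaged over clusters of prompts. Their excess risk bound depends on how much each model's error varies within a cluster. Our guarantee makes no assumption on this variation.

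\textbf{Omniprediction.} An omnipredictor \citep{omni} competes with a class of hypotheses for many losses. With binary labels this costs little more than minimizing one loss \citep{okk}. \citet{hty} give multiclass bounds exponential in $d$. The closest lower bounds are those of \citet{hv} and \citet{rok}, who use a rich family of losses to force a predictor to memorize. \citet{rok} prove that omniprediction for Lipschitz losses has sample complexity $\widetilde\Theta(\eps^{-(d-1)})$ for $d\ge4$, and that a guarantee holding simultaneously for all proper losses can be unattainable for $d\ge3$. Their lower bounds construct particular hard benchmarks. We also exploit the richness of the losses, but our lower bound applies to a given class and a given distribution, and holds even if each loss need only be served in expectation. \citet{hpr} characterize the sample complexity of binary outcome indistinguishability by metric entropy. We know of no earlier class-by-class characterization for flexible routing.

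\textbf{Local averaging.} Estimating a conditional distribution by weighting sample points goes back to \citet{stone}, and \citet{bk} use such weights to make decisions. In that literature one chooses a local average and studies it under a given metric. Here local averaging is forced on the learner, and the metric comes from the benchmark class.

\textbf{Low-crossing partitions.} The distance $\rho_\mu$, and the idea of reweighting the routers that cut too many bins, come from range searching \citep{cw,matousek}. Voronoi cells with additive shifts are used for graph decomposition by \citet{mpx}. Our algorithm combines these ideas, with shifts chosen to pay for the estimation error in each bin.

\section{Problem Formulation}

\subsection{Flexible Routers and Their Regret}

We use the routing model of \citet{peale}. Inputs $x\in\calX$ follow a distribution $\calD$, and there are $d=|\calY|$ labels. The true label distribution is $f^*(x)\in\DY$ and the weak model predicts $f(x)\in\DY$. A loss $\ell:\calY\times\DY\to[0,1]$ has expectation $L(p,q)=\ex_{y\sim p}[\ell(y,q)]$, and is \emph{proper} if $L(p,p)\le L(p,q)$ for all $p,q$. A configuration $T=(L,\alpha,\beta)$ consists of a proper loss and two prices. A price above $1$ is never worth paying, so we take $\alpha,\beta\in[0,2]$. When the weak prediction is $q$ and the truth is $p$, the actions predict, route and abstain cost
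\[
\Cost(q,p,P;T)=L(p,q),\qquad \Cost(q,p,R;T)=L(p,p)+\alpha,\qquad \Cost(q,p,A;T)=\beta .
\]
We abbreviate $\Cost(x,a;T)=\Cost(f(x),f^*(x),a;T)$. The \emph{reducible loss} is $L(p,q)-L(p,p)\ge0$.

A \emph{higher-order predictor} $F$ maps each input to a distribution over pairs $(q,p)\in\DY\times\DY$. This covers the tagged mixtures stored by Bin-and-Estimate, as well as ordinary mixtures over $p$, for which $q=f(x)$. Its \emph{flexible router} is
\[
r_F(x,T)=\arg\min_{a\in\{P,R,A\}}\ \ex_{(q,p)\sim F(x)}[\Cost(q,p,a;T)],
\]
with ties broken in the order $P,R,A$. We do not require $F$ to be calibrated.

The benchmark is a nonempty class $\calC$ of routers $c:\calX\to\{P,R,A\}$. It is \emph{closed under relabeling} if $\chi\circ c\in\calC$ for every $c\in\calC$ and every map $\chi$ from actions to actions. Closing a class multiplies its size by at most $27$. The benchmark of \citet{peale}, all functions of $f(x)$, is closed.

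A \emph{learner} knows $\calD$, $\calC$ and $f$. It receives $n$ independent pairs $(x_i,f^*(x_i))$ and outputs a higher-order predictor, possibly at random. It does not know $T$. The \emph{minimax regret} is
\[
\calR_n=\inf_{\text{learners}}\ \sup_{f,f^*,T}\Big\{\ex[\Cost(x,r_F(x,T);T)]-\inf_{c\in\calC}\ex[\Cost(x,c(x);T)]\Big\},
\]
where the expectations are over the sample, the learner's coins and a fresh $x\sim\calD$. All maps are assumed measurable.

\begin{remark}
Revealing $f^*(x_i)$ makes our lower bound apply to any number of annotations per input. Section~\ref{sec:annotations} gives the upper bound with finitely many. The supremum over $T$ is outside the expectation: one predictor must serve every task, but the task is not chosen by inspecting the sample. If it were, then on large label spaces no learner could compete even with constant routers (Appendix~\ref{app:simul}).
\end{remark}

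\subsection{The Disagreement Radius}

For a finitely supported distribution $\mu$ on $\calC$, let $\rho_\mu(x,x')=\Pr_{c\sim\mu}[c(x)\ne c(x')]$. This is a pseudometric on $\calX$.

\begin{definition}[Disagreement Radius]
For independent $x,z_1,\dots,z_n\sim\calD$, define
\[
\varphi_\mu(x)=\min_{j\le n}\big\{\rho_\mu(x,z_j)+\sqrt{j/n}\big\},\qquad \Gamma_n(\mu)=\ex[\varphi_\mu(x)],\qquad \Gamma_n=\sup_\mu\Gamma_n(\mu).
\]
\end{definition}

The two terms are a bias and a standard error. If it takes $j$ draws to hit some neighborhood of $x$, then the neighborhood holds about $n/j$ calibration points, and averaging over them has error about $\sqrt{j/n}$. We always have $n^{-1/2}\le\varphi_\mu(x)\le2$, and hence $n^{-1/2}\le\Gamma_n\le2$.

\section{Near-Optimal Routing via Label-Free Partitions}\label{sec:main}

\subsection{Main Result: The Disagreement Radius Determines the Regret}

\begin{theorem}[Minimax Regret of Flexible Routing]\label{thm:main}
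There is a universal constant $c_0>0$ with the following property. Let $\calC$ be finite and closed under relabeling, let $\calD$ be non-atomic, and let $d\ge3$. Then for every $n\ge1$,
\[
c_0\,n^{-40/d}\,\frac{\Gamma_n}{\ln(4/\Gamma_n)}\ \le\ \calR_n\ \le\ 6\,\Gamma_n .
\]
The upper bound is attained by Bin-and-Estimate on a random partition computed from unlabeled inputs, and needs neither closure nor non-atomicity. If $d>2n^2$, the lower bound holds even with deterministic labels and class-weighted square losses.
\end{theorem}

The factor $n^{-40/d}$ is at least a universal constant once $d\ge\ln n$. We have not tried to optimize constants. Non-atomicity says that queries do not repeat exactly, although the features that the routers read may be discrete. The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

\begin{remark}[Infinite Classes]\label{rem:infinite}
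The proof of the lower bound does not use finiteness. For the upper bound, suppose the sets $c^{-1}(a)$ form a family of finite VC dimension. For each $\delta>0$ there is then a finite $\calC'\subseteq\calC$ such that every router in $\calC$ agrees with one in $\calC'$ outside a set of probability $\delta$ \citep{dudley}. Costs lie in $[0,3]$, and passing to $\calC'$ does not increase $\Gamma_n$. Thus $\calR_n\le6\Gamma_n+3\delta$ for all $\delta$, and both inequalities hold for such classes.
\end{remark}

\subsection{Why Labels Do Not Help}

One would expect a good learner to find out from the annotations which features matter. But whether a feature matters depends on the loss. With $\log n$ labels there are polynomially many label distributions on which a proper loss can switch the reducible loss between $0$ and a constant, independently. In general the switch has size
\[
\gamma\ge n^{-40/d}/1156
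\]
(Lemma~\ref{lem:encoding}). An adversary can therefore make the annotations look random until the loss is revealed. The next lemma describes what is left for the learner to do. We call $h:\calX\to\{0,1\}$ a \emph{two-way router of $\calC$} if the rule that routes when $h=1$ and predicts when $h=0$ belongs to $\calC$.

\begin{lemma}[Good Flexible Routers Average Locally]\label{lem:local}
Let $\calC$ be closed under relabeling, let $\calD$ be non-atomic, and let $\gamma$ be given by Lemma~\ref{lem:encoding}. Suppose a learner has expected regret at most $\gamma\eps$ whenever $f$, the loss and the values of $f^*$ are taken from that lemma. Then there is a random $v\in\R^n$, jointly distributed with independent $x,x_1,\dots,x_n\sim\calD$, that is either zero or a probability vector and satisfies the following for all $t\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $\Pr[v=0]\le16\eps$.
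\item For every two-way router $h$ of $\calC$, the weight $\Lambda_h=(1-h(x))\sum_iv_ih(x_i)$ has $\Pr[\Lambda_h>t]\le4\eps/t$.
\item $\Pr[\|v\|_2>t]\le342\eps/t$.
\end{enumerate}
\end{lemma}

By (iii), the weights are typically spread over $\Omega(1/\eps^2)$ calibration points. By (ii), each router rarely separates these points from the query. The same weights must work for all routers, whereas a supervised learner only has to follow the one router that suits its task.

\subsection{A Consequence for Omniprediction}

The argument also applies to ordinary predictors. Let $\calA$ be a finite set of at least two actions and let $\calC$ be a class of maps $\calX\to\calA$. A learner sees $n$ labeled examples and outputs $g:\calX\to\DY$. A user with loss $\lambda:\calA\times\calY\to[0,1]$ plays a best response to $g(x)$, breaking ties in a fixed order. Let $\calR_n^{\mathrm{omni}}$ be the minimax expected regret against $\calC$, with the supremum over $(f^*,\lambda)$ outside the expectation.

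\begin{corollary}\label{cor:omni}
If $\calC$ is finite and closed under relabeling, $\calD$ is non-atomic and $d\ge2n^2$, then
\[
c_0\,\frac{\Gamma_n}{\ln(4/\Gamma_n)}\le\calR_n^{\mathrm{omni}}\le3\max\big\{2,\sqrt{\ln|\calA|}\big\}\,\Gamma_n .
\]
\end{corollary}

The proof is in Appendix~\ref{app:omni}.

\section{Constructing the Partition}\label{sec:algorithm}

\subsection{Reweighted Voronoi Binning}

Let $\calC$ be a finite class of at least two maps from $\calX$ to a finite action set $\calA$. Set $N=\lceil2n\ln|\calC|\rceil$ and let $\mu_1$ be uniform on $\calC$. For $t=1,\dots,N$, do the following.
\begin{enumerate}
\item \textbf{Partition:} Draw fresh unlabeled centers $z_1,\dots,z_n$. Place each $x\in\calX$ in the bin with the smallest index $j$ that minimizes $\rho_{\mu_t}(x,z_j)+\sqrt{j/n}$. Write $z^t(x)$ for the center of this bin.
\item \textbf{Audit:} Draw one more unlabeled input $x^t$. For each $c\in\calC$, set $g_t(c)=\one[c(x^t)\ne c(z^t(x^t))]$.
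\item \textbf{Reweight:} Set $\mu_{t+1}(c)\propto\mu_t(c)\exp\big(g_t(c)\sqrt{8\ln|\calC|/N}\big)$.
\end{enumerate}
Output the partition of a uniformly random round. This takes $O(n^2\log|\calC|)$ unlabeled inputs and $O(n^2|\calC|\log|\calC|)$ router evaluations.

We then run Bin-and-Estimate. Each calibration input $x_i$ comes with a \emph{record} $\omega_i$, such as the pair $(f(x_i),f^*(x_i))$. The pairs $(x_i,\omega_i)$ are i.i.d.\ and independent of the partition. The prediction $F(x)$ is the empirical distribution of the records in the bin of $x$. If that bin has no records, we use $\omega_1$.

\subsection{Annotations and Other Oracles}\label{sec:annotations}

The guarantee needs very little from the task. A \emph{task with bias $\eta$} gives each action $a\in\calA$ a price $\pi_a$, a loss $u_a(x)\in[0,1]$, and a score $\hat u_a(\omega)\in[0,1]$ such that $|\ex[\hat u_a(\omega)\mid x]-u_a(x)|\le\eta$ for all $x$. Action $a$ costs $\pi_a+u_a(x)$. The router minimizes $\pi_a+\ex_{\omega\sim F(x)}[\hat u_a(\omega)]$.

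\begin{theorem}[Regret of Reweighted Voronoi Binning]\label{thm:upper}
For every finite $\calC$, every $\calD$ and every task with bias $\eta$, the expected regret of this router against $\calC$ is at most $3\max\{2,\sqrt{\ln|\calA|}\}\,\Gamma_n+2\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With three actions, it covers the following settings.
\begin{itemize}
\item \textbf{Exact label distributions.} With $\omega=(f(x),f^*(x))$ we have $\eta=0$. This is the upper bound of Theorem~\ref{thm:main}.
\item \textbf{$k$ annotations per input.} Let $\omega=(f(x),\bar y)$, where $\bar y$ is the empirical distribution of $k$ independent labels. The score $L(\bar y,f(x))$ is unbiased. The map $p\mapsto L(p,p)$ is $\frac12$-Lipschitz in $\ell_1$ \citep[Lemma~A.2]{peale}, and $\ex\|\bar y-f^*(x)\|_1\le\sqrt{d/k}$. The regret is therefore at most $6\Gamma_n+\sqrt{d/k}$.
\item \textbf{An arbitrary oracle.} Let the oracle be any model $g$, which may be worse than $f$ on some inputs and may be introduced after the partition is built. Record $f(x)$, $g(x)$ and a single label $y$. The scores $\ell(y,f(x))$ and $\ell(y,g(x))$ are unbiased, so the regret is at most $6\Gamma_n$.
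\end{itemize}

\section{Rates for Specific Router Classes}\label{sec:rates}

\subsection{Thresholds on a Single Feature}

\citet{peale} suggest refining the bins with auxiliary features. Suppose we have $D$ candidate features and only wish to compete with the best rule that uses one of them. Let $\calX=[0,1]^D$, and let $\calC_D$ consist of the routers that compare one coordinate to a threshold and take a fixed action on each side. For a known configuration, empirical risk minimization over $\calC_D$ has regret $O(\sqrt{\log(2D)/n})$ by standard VC bounds. The obvious flexible method uses a grid on all $D$ features, which looks very wasteful. Its rate cannot be improved.

\begin{theorem}[Single-Feature Thresholds]\label{thm:stumps}
There is a universal $c_1>0$ such that, for all $D,n\ge1$ and $d\ge\max\{3,\ln n\}$, the minimax regret against $\calC_D$ under the uniform distribution satisfies
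\[
c_1\,n^{-1/(D+2)}\le\calR_n\le24\,n^{-1/(D+2)} .
\]
The upper bound holds for every $\calD$ and every $d$.
\end{theorem}

The lower bound has no logarithmic loss. It applies to every class that contains $\calC_D$, such as linear routers and decision trees.

\subsection{The Exponent of a General Class}

Let $\Pi(m)$ be the largest number of values taken by $x\mapsto(c_1(x),\dots,c_m(x))$, over all choices of $m$ routers from $\calC$. The \emph{dual VC density} of $\calC$ is $s=\limsup_{m\to\infty}\ln\Pi(m)/\ln m$. It is finite exactly when $\calC$ has finite VC dimension \citep{assouad}. To allow non-atomic distributions on discrete features, we let each input carry an identifier in $[0,1]$ that the routers ignore. Let $n^*(\eps)$ be the least $n$ such that $\calR_n\le\eps$ for every $\calD$ and every $d$.

\begin{theorem}[Sample Complexity Exponent]\label{thm:exponent}
If $\calC$ is closed under relabeling and has finite dual VC density $s$, then
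\[
\limsup_{\eps\to0}\frac{\ln n^*(\eps)}{\ln(1/\eps)}=s+2 .
\]
\end{theorem}

Thus every VC class admits flexible routing with polynomially many samples, uniformly in the number of labels. For example, routers that minimize over three affine scores of a $D$-dimensional embedding have $s=D$, since $m$ hyperplanes cut $\R^D$ into at most $O(m^D)$ faces and axis-parallel hyperplanes attain this order. Both theorems are proved in Appendix~\ref{app:rates}.

\section{Conclusions}

On large label spaces, binning is within a logarithmic factor of the best possible way to learn a higher-order predictor for routing, and the right bins can be found before any annotation is collected. The lower bound is a worst case over losses, so a learner that anticipates a narrow family of losses may do better. Otherwise, the proof uses only that the estimated reducible loss is nonnegative and affine in the loss, and a better method must give up one of these properties. We leave open whether the logarithmic factor can always be removed, and whether the partition can be computed with an optimization oracle for $\calC$ in place of enumeration.

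\appendix

\section{A Useful Family of Losses}

The lower bounds need losses that can switch the reducible loss on or off at many label distributions. Perturbing a convex function on disjoint regions is a classical device \citep{bronshtein}. We also need the loss to be affine in the switches on the whole simplex, because a predicted mixture may put its mass anywhere.

\begin{lemma}\label{lem:encoding}
Let $d\ge3$, and call the elements of $\mathcal{T}=[n^2]\times\{0,1\}$ \emph{tags}. There are a number $\gamma\ge n^{-40/d}/1156$, a constant weak model $f\equiv q_0$, distributions $(p_\tau)_{\tau\in\mathcal T}$, and $[0,1]$-valued proper losses $(L_\sigma)_{\sigma\in\{0,1\}^{\mathcal T}}$ such that:
\begin{enumerate}[label=(\alph*)]
\item for all $p,q\in\DY$, the value $L_\sigma(p,q)$ is an affine function of $\sigma$;
\item for all $\tau$ and $\sigma$, we have $L_\sigma(p_\tau,q_0)-L_\sigma(p_\tau,p_\tau)=\gamma\sigma_\tau$.
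\end{enumerate}
If $d>2n^2$, one can take $\gamma=1/2$, point masses $p_\tau$, and class-weighted square losses.
\end{lemma}

\begin{proof}
If $d>2n^2$, identify the tags with labels. Let $p_\tau$ be the point mass on $\tau$, let $q_0$ be the point mass on a label that is not a tag, and set $\ell_\sigma(y,q)=\frac12\sum_\tau\sigma_\tau(q_\tau-\one[y=\tau])^2$. This loss is proper and $[0,1]$-valued, and (a) and (b) hold with $\gamma=1/2$.

In general, let $m=\lfloor d/3\rfloor\ge d/5$, $Q=\lceil16n^{4/m}\rceil$ and $\gamma=1/(4Q^2)$. Since $Q\le17n^{4/m}$, the bound on $\gamma$ holds. At most $2^mQ^{m/4}\le Q^{m/2}$ words of $\mathbb Z_Q^m$ lie at Hamming distance less than $m/4$ from a given word. A greedy choice therefore gives at least $Q^{m/2}\ge2n^2$ words at pairwise distance at least $m/4$. Identify the tags with $2n^2$ of these words.

Index $3m$ of the labels by $(i,k)\in[m]\times\{0,1,2\}$, and let $q_0$ be uniform on them. Define
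\[
V_\tau(i,k)=\frac{1+\cos(2\pi\tau_i/Q-2\pi k/3)}{2}\in[0,1],\qquad p_\tau=\frac{2}{3m}V_\tau ,
\]
with value $0$ on the remaining labels. Summing over $k$ shows that $p_\tau\in\DY$, that $\langle V_\tau,q_0\rangle=1/2$, and that
\[
\langle V_{\tau'},p_\tau\rangle=\frac12+\frac1{4m}\sum_{i=1}^m\cos\frac{2\pi(\tau_i-\tau_i')}{Q}.
\]
This equals $3/4$ if $\tau'=\tau$. Otherwise at least $m/4$ of the cosines are at most $1-2\sin^2(\pi/Q)\le1-8/Q^2$, so it is at most $3/4-2\gamma$.

Let $\mathcal B$ consist of the constant vector with entries $3/4-\gamma$ and all midpoints $(V_\tau+V_{\tau'})/2$ with $\tau\ne\tau'$. For each $q\in\DY$, fix a maximizer $B(q)$ of $\langle\cdot,q\rangle$ over $\mathcal B$. At most one tag satisfies $\langle V_\tau,q\rangle>\langle B(q),q\rangle$, since the midpoint of two such vectors would beat $B(q)$. Let $W_\sigma(q)=V_\tau$ if this tag exists and $\sigma_\tau=1$, and let $W_\sigma(q)=B(q)$ otherwise. Set $\ell_\sigma(y,q)=1-W_\sigma(q)_y$.

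The vector $W_\sigma(q)$ maximizes $\langle\cdot,q\rangle$ over the set $\mathcal B\cup\{V_\tau:\sigma_\tau=1\}$, which does not depend on $q$. Hence the loss is proper. For fixed $q$, the vector depends on at most one bit of $\sigma$, which gives (a). At $q_0$ the constant vector is the unique maximizer, so $L_\sigma(p_\tau,q_0)=1/4+\gamma$. At $p_\tau$ the maximum over $\mathcal B$ is $3/4-\gamma$, while $V_\tau$ attains $3/4$. So $L_\sigma(p_\tau,p_\tau)=1/4+\gamma-\gamma\sigma_\tau$, which gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof relies on a bound for the estimation error of one Voronoi partition.

\begin{lemma}\label{lem:voronoi}
Fix $\mu$, and let $m_1,\dots,m_n$ be the $\calD$-masses of the bins produced by the Partition step. Then $\ex\big[\sum_j\sqrt{m_j/n}\big]\le\frac32\Gamma_n(\mu)$.
\end{lemma}

We derive the theorem first and prove the lemma afterwards.

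\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the task and $c\in\calC$, and let $\kappa=\max\{2,\sqrt{\ln|\calA|}\}$. We compare both $c$ and our router with the best router that is constant on bins.

\emph{Approximation.} Fix a partition, with center map $z(\cdot)$. Given $x$, draw $x'$ from $\calD$ conditioned on the bin of $x$, and play $c(x')$. This rule sees only the bin, so it costs at least as much as the best bin-constant router. Since $x'\sim\calD$, it pays the same expected price as $c$. Its expected loss exceeds that of $c$ by at most
\[
\Pr[c(x)\ne c(x')]\le2\Pr[c(x)\ne c(z(x))].
\]
For any gains in $[0,1]$, the Reweight step guarantees
\[
\sum_{t=1}^Ng_t(c)\le\sum_{t=1}^N\ex_{c'\sim\mu_t}[g_t(c')]+\sqrt{N\ln|\calC|/2}
\]
\citep[Theorem~2.2]{cbl}. The $t$th term on the right is $\rho_{\mu_t}(x^t,z^t(x^t))\le\varphi_{\mu_t}(x^t)$. Round $t$ uses fresh inputs, so this term has expectation at most $\Gamma_n$. Take expectations and divide by $N$. For the output partition, we get
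\[
\Pr[c(x)\ne c(z(x))]\le\Gamma_n+\frac1{2\sqrt n}\le\frac32\Gamma_n .
\]
So in expectation the best bin-constant router costs at most $3\Gamma_n$ more than $c$.

\emph{Estimation.} Fix the partition and a bin of mass $m_j>0$, and let $n_j$ be its number of records. Let $U_a$ be the mean of $u_a$ on the bin and $\hat U_a$ the router's estimate of it. If the router plays $\hat a$ and the best action for the bin is $a^*$, the excess cost on the bin is at most
\[
(U_{\hat a}-\hat U_{\hat a})+(\hat U_{a^*}-U_{a^*}).
\]
This is always at most $2$. Given $n_j\ge1$, each $\hat U_a$ is an average of $n_j$ independent $[0,1]$-valued variables whose mean is within $\eta$ of $U_a$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected excess is at most $2\eta+\sqrt{\ln|\calA|/(2n_j)}$. In all cases it is at most $2\eta+\kappa/\sqrt{n_j+1}$.

Since $n_j$ is binomial, $\ex[1/(n_j+1)]\le1/(nm_j)$. By Jensen's inequality, the total expected excess is at most $2\eta+\kappa\sum_j\sqrt{m_j/n}$. By Lemma~\ref{lem:voronoi}, its average over the partition is at most $2\eta+\frac32\kappa\Gamma_n$.

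The two parts add up to $(3+\frac32\kappa)\Gamma_n+2\eta\le3\kappa\Gamma_n+2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:voronoi}]
Write $r_j=\sqrt{j/n}$ and drop the subscript $\mu$. Suppose some $i<j$ has $\rho(z_j,z_i)+r_i\le r_j$. By the triangle inequality, $\rho(x,z_i)+r_i\le\rho(x,z_j)+r_j$ for every $x$, so bin $j$ is empty. Given the earlier centers, $z_j$ has the same law as a fresh input $x$. Therefore
\[
\Pr[m_j>0]\le\Pr\big[\rho(x,z_i)+r_i>r_j\text{ for all }i<j\big]\le\Pr[\varphi(x)\ge r_j],
\]
where the last step uses $r_i\ge r_j$ for $i\ge j$. By the AM--GM inequality,
\[
\sqrt{m_j/n}\le\frac{m_jr_j}2+\frac{\one[m_j>0]}{2\sqrt{jn}} .
\]
Points in bin $j$ have $\varphi(x)\ge r_j$, so $\ex[\sum_jm_jr_j]\le\Gamma_n(\mu)$. For the other terms,
\[
\sum_j\frac{\Pr[m_j>0]}{2\sqrt{jn}}\le\ex\Big[\sum_{j\le n\varphi(x)^2}\frac1{2\sqrt{jn}}\Big]\le\ex[\varphi(x)]=\Gamma_n(\mu).\qedhere
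\]
\end{proof}

\section{Proofs and Additional Discussion from Section~\ref{sec:main}}\label{app:lower}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

We first deduce the bound from Lemma~\ref{lem:local}, and then prove that lemma. We use the following fact here and in Appendix~\ref{app:rates}. If $v$ is a probability vector and $a_1,\dots,a_n\ge0$, then
\begin{equation}\label{eq:many}
\Big|\Big\{i:a_i\le2\sum_kv_ka_k\Big\}\Big|\ge\frac1{4\|v\|_2^2}.
\end{equation}
Indeed, this set has $v$-weight at least $1/2$ by Markov's inequality, and a set $G$ has weight at most $\sqrt{|G|}\,\|v\|_2$ by Cauchy--Schwarz.

\begin{proof}[Proof of the lower bound]
Suppose a learner has worst-case regret at most $\gamma\eps$, where $\eps>0$, and put $\delta=342\eps$. It suffices to show that $\delta=\Omega(\Gamma_n/\ln(4/\Gamma_n))$. Since $\Gamma_n\le2$, we may assume $\delta<1$. Let $\psi=\delta\ln(e/\delta)$. Integrating the tail shows that a $[0,1]$-valued variable $Y$ with $\Pr[Y>t]\le\delta/t$ has mean at most $\psi$. So the vector of Lemma~\ref{lem:local} satisfies $\ex\|v\|_2\le\psi$, and $\ex[\Lambda_h]\le\psi$ for every two-way router $h$.

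Fix $\mu$. Independently of everything else, draw $c\sim\mu$ and a uniformly random map $\chi$ from actions to $\{0,1\}$. By closure, $h=\chi\circ c$ is a two-way router of $\calC$. For any two inputs, $\Pr[h(x)=0,\,h(x')=1]=\rho_\mu(x,x')/4$. Averaging over $h$ gives
\[
\ex[\bar\rho]\le4\psi,\qquad\text{where }\bar\rho=\sum_iv_i\,\rho_\mu(x,x_i).
\]

Let $z_1,\dots,z_n$ be the points $x_1,\dots,x_n$ in an independent, uniformly random order. Then $x,z_1,\dots,z_n$ are i.i.d., so we may use them to compute $\Gamma_n(\mu)$. Condition on $x$, the $x_i$ and $v$, with $v\ne0$. By \eqref{eq:many}, the set $G=\{i:\rho_\mu(x,x_i)\le2\bar\rho\}$ has size at least $1/(4\|v\|_2^2)$. The first position $j$ occupied by a member of $G$ has mean $(n+1)/(|G|+1)\le n/|G|$. Hence $\ex\sqrt{j/n}\le2\|v\|_2$, and $\varphi_\mu(x)$ has conditional mean at most $2\bar\rho+2\|v\|_2$. When $v=0$ we use $\varphi_\mu(x)\le2$. Altogether,
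\[
\Gamma_n(\mu)\le32\eps+8\psi+2\psi\le11\,\delta\ln(e/\delta).
\]
This holds for every $\mu$, and so for $\Gamma_n$. Since $\ln(e/\delta)\le2/\sqrt\delta$, we get $\delta\ge(\Gamma_n/22)^2$ and thus $\ln(e/\delta)\le2\ln(37/\Gamma_n)$. Substituting back gives $\delta\ge\Gamma_n/(22\ln(37/\Gamma_n))$, as required. The last sentence of the theorem follows from the last sentence of Lemma~\ref{lem:encoding}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Call $\theta:\calX\to\{0,\frac12,1\}$ a \emph{profile} if it is constant or is a two-way router of $\calC$. By closure, $\calC$ contains the constant routers. So for every profile $\theta$ and every $a\in(0,1)$, the function $\one[\theta>a]$ is a two-way router of $\calC$.

\emph{Step 1: a random instance.} Fix a profile $\theta$, a number $a\in(0,1)$, and $\zeta>0$. Since $\calD$ is non-atomic, we can split $\calX$ into finitely many pieces of mass at most $\zeta$ on which $\theta$ is constant. Draw a uniform key $K\in\{0,1\}^{n^2}$. Independently for each piece, draw a bit $b\sim\mathrm{Ber}(\theta)$ and a uniform index $I\in[n^2]$. On that piece, let $f^*=p_{(I,\,b\oplus K_I)}$. Take $f\equiv q_0$ and
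\[
T=(L_\sigma,\ \gamma a,\ 2),\qquad\text{where }\sigma_{(j,s)}=s\oplus K_j .
\]
By Lemma~\ref{lem:encoding}(b), the reducible loss on a piece is $\gamma b$. For the learner's output $F$, define
\[
S=\frac1\gamma\ex_{(q,p)\sim F(x)}\big[L_\sigma(p,q)-L_\sigma(p,p)\big].
\]
The router never abstains, because $\beta=2$, and it routes exactly when $S>a$. Compare it with the router $\one[\theta>a]$ and average over the instance. Writing $b$ for the bit of the piece containing $x$, we obtain
\begin{equation}\label{eq:regret}
\ex\big[(b-a)\big(\one[\theta(x)>a]-\one[S>a]\big)\big]\le\eps .
\end{equation}

\emph{Step 2: removing collisions.} In the \emph{ideal experiment}, each of $x,x_1,\dots,x_n$ receives its own independent bit and index. The learner is given the pairs $(x_i,p_{(I_i,s_i)})$, where $s_i=b_i\oplus K_{I_i}$. This can be coupled with Step 1 so that the two agree unless two inputs share a piece, an event of probability at most $(n+1)^2\zeta$. The integrand of \eqref{eq:regret} is bounded and the ideal experiment does not depend on $\zeta$. Hence \eqref{eq:regret} holds in the ideal experiment.

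There, the query's bit $b$ is independent of $S$ given $x$, so we may replace it by its mean $\theta(x)$. The integrand is then nonnegative. The indices $I_1,\dots,I_n$ are distinct with probability at least $1/2$, independently of the inputs. We condition on this event from now on, and get
\begin{equation}\label{eq:tail}
\ex\Big[\,|\theta(x)-a|\cdot\big|\one[\theta(x)>a]-\one[S>a]\big|\,\Big]\le2\eps .
\end{equation}

\emph{Step 3: the one-time pad.} Let $\xi$ collect the query $x$, the triples $(x_i,I_i,s_i)$, the key bits outside $\{I_1,\dots,I_n\}$, and the learner's coins. The bits $K_{I_i}$ are uniform and independent. So the $s_i$ are uniform, and independent of the $b_i$ and the rest of $\xi$. It follows that the law of $\xi$ does not depend on $\theta$ or $a$, and that given $\xi$ the bits $b_i\sim\mathrm{Ber}(\theta(x_i))$ are independent.

Fix $\xi$. This fixes $F(x)$ and every coordinate of $\sigma$ except
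\[
\sigma_{(I_i,s_i)}=b_i,\qquad \sigma_{(I_i,1-s_i)}=1-b_i\qquad(i\le n).
\]
By Lemma~\ref{lem:encoding}(a), there are numbers $w_0,\dots,w_n$, depending only on $\xi$, such that
\[
S=S(\mathbf b)=w_0+\sum_{i=1}^nw_ib_i .
\]
Every $L_\sigma$ is proper, so $S(\mathbf b)\ge0$ for all $\mathbf b\in\{0,1\}^n$. Let $w_i^+=\max\{w_i,0\}$, and let $\mathbf b'$ be obtained from $\mathbf b$ by zeroing the coordinates with $w_i>0$. Then
\begin{equation}\label{eq:positive}
S(\mathbf b)=S(\mathbf b')+\sum_{i=1}^nw_i^+b_i\ge\sum_{i=1}^nw_i^+b_i .
\end{equation}
If $S(\mathbf 0)\le1/4$ and $S(\mathbf 1)>3/4$, then $\sum_{k\ge1}w_k^+\ge1/2$, and we set $v_i=w_i^+/\sum_{k\ge1}w_k^+$. Otherwise we set $v=0$. In both cases $v$ depends only on $\xi$, and $v_i\le2w_i^+$.

\emph{Step 4: the three bounds.} Apply \eqref{eq:tail} with $\theta\equiv0$, $a=1/4$, and then with $\theta\equiv1$, $a=3/4$. This gives $\Pr[S(\mathbf0)>1/4]\le8\eps$ and $\Pr[S(\mathbf1)\le3/4]\le8\eps$, which proves (i).

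Next take $\theta=h$ and $a=t/2$, so that $b_i=h(x_i)$. By \eqref{eq:positive}, $\Lambda_h>t$ implies $h(x)=0$ and $S>t/2$. By \eqref{eq:tail}, this has probability at most $4\eps/t$, which proves (ii).

Finally take $\theta\equiv1/2$. Applying \eqref{eq:tail} with $a=1/2\pm t/8$ gives $\Pr[|S-1/2|>t/8]\le32\eps/t$. Given $\xi$, the variable $S-1/2$ is a constant plus $Z=\sum_{i\ge1}w_i(b_i-1/2)$. The variable $Z$ is symmetric, with
\[
\ex[Z^2]=\tfrac14\sum_{i\ge1}w_i^2\ge\|v\|_2^2/16\qquad\text{and}\qquad\ex[Z^4]\le3\big(\ex[Z^2]\big)^2 .
\]
By the Paley--Zygmund inequality, $|Z|\ge\|v\|_2/8$ with probability at least $3/16$. By symmetry, $|S-1/2|\ge\|v\|_2/8$ with probability at least $3/32$. Thus $\frac3{32}\Pr[\|v\|_2>t]\le32\eps/t$, which proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:omni}}\label{app:omni}

For the upper bound, apply Theorem~\ref{thm:upper} with $\omega=y$, zero prices and $\hat u_a(y)=\lambda(a,y)$. The predictor is the empirical label distribution of each bin.

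For the lower bound, identify the tags with labels and let $p_\tau$ be the point mass on $\tau$. Call the first two actions in the tie-breaking order $P$ and $R$. Given $\sigma$ and $a\in(0,1)$, let $\lambda(P,y)=\sigma_y$ (zero if $y$ is not a tag), let $\lambda(R,y)=a$, and give every other action loss $1$. Put $S=\sum_\tau g(x)_\tau\sigma_\tau$, which is nonnegative and affine in $\sigma$. The best response is $R$ if $S>a$ and $P$ otherwise. So a learner with regret at most $\eps$ satisfies \eqref{eq:regret}. The rest of the proofs of Lemma~\ref{lem:local} and of the lower bound apply unchanged, with $\gamma=1$. \qed

\subsection{Losses Chosen After Seeing the Sample}\label{app:simul}

Let $n\ge2$, $d\ge3$, and let $\calD$ be non-atomic. We show that if the supremum over $T$ is moved inside the expectation over the sample, then the minimax regret against constant routers is at least $\gamma/8$.

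Use the instance of Step 1 with $\theta\equiv0$ and $a=1/4$, and pass to the ideal experiment without conditioning. Let $\sigma'$ be obtained by flipping all key bits outside $\{I_1,\dots,I_n\}$, and let $S'$ be the corresponding estimate. These bits are uniform and independent of the learner's view, so $S$ and $S'$ have the same law. Under $\sigma$, the expected regret against always predicting is $\frac\gamma4\Pr[S>1/4]$. Under $\sigma'$, the query has reducible loss $\gamma$ whenever its index is new. Given everything else, this has probability at least $1-1/n\ge1/2$. So the expected regret against always routing is at least $\frac\gamma4\Pr[S'\le1/4]$. The average of the two regrets is at least $\gamma/8$.

\section{Proofs from Section~\ref{sec:rates}}\label{app:rates}

Both upper bounds use the following estimate.

\begin{lemma}\label{lem:cells}
Suppose $\calX$ is split into at most $M$ cells. Let $x\sim\calD$, and let $x'$ be drawn from $\calD$ conditioned on the cell of $x$. Then $\Gamma_n(\mu)\le\ex[\rho_\mu(x,x')]+2\sqrt{M/n}$.
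\end{lemma}

\begin{proof}
Extend $z_1,\dots,z_n$ to an infinite i.i.d.\ sequence, and let $J$ be the first index with $z_J$ in the cell of $x$. Then $(x,z_J)$ has the law of $(x,x')$, and $\ex[J]\le M$. We have $\varphi_\mu(x)\le\rho_\mu(x,z_J)+2\sqrt{J/n}$, by definition if $J\le n$ and because $\varphi_\mu\le2$ otherwise. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stumps}}

\emph{Upper bound.} Write $x^{(j)}$ for the $j$th feature of $x$, so that each router tests whether $x^{(j)}>\theta$ for some $j$ and $\theta$. Fix $\mu$. Let $G_j(z)$ be the probability that the threshold is less than $z$, given that the router uses feature $j$ (or zero if it never does). Then
\[
\rho_\mu(x,x')\le\max_j\big|G_j(x^{(j)})-G_j(x'^{(j)})\big| .
\]
Split the range $[0,1]$ of each $G_j$ into $k=\lfloor n^{1/(D+2)}\rfloor$ equal intervals. This gives at most $k^D$ cells of diameter at most $1/k$. By Lemma~\ref{lem:cells}, $\Gamma_n\le1/k+2\sqrt{k^D/n}\le4n^{-1/(D+2)}$. Now apply Remark~\ref{rem:infinite}.

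\emph{Lower bound.} Since $d\ge\ln n$, the number $\gamma$ is at least a universal constant. Suppose a learner has worst-case regret at most $\gamma\eps$, and take $v$ from Lemma~\ref{lem:local}. We may assume $0<1368\eps<1$.

Fix $j$. Write $\Lambda_\theta$ for the weight $\Lambda_h$ of the router $h=\one[x^{(j)}>\theta]$, and let $\lambda(t)$ be the Lebesgue measure of $\{\theta\in[0,1]:\Lambda_\theta>t\}$. By (ii), $\ex[\lambda(t)]\le4\eps/t$. The integral of $1/(2\sqrt u)$ over a subset of $(0,\infty)$ of measure $\lambda$ is at most $\sqrt\lambda$. Hence
\[
\sum_iv_i\sqrt{\big(x_i^{(j)}-x^{(j)}\big)^+}=\int_{x^{(j)}}^1\frac{\Lambda_\theta\,d\theta}{2\sqrt{\theta-x^{(j)}}}\le\int_0^1\sqrt{\lambda(t)}\,dt .
\]
By Jensen's inequality, the right side has mean at most $4\sqrt\eps$. The complementary routers give the same bound for the negative parts. So the numbers $a_i=\frac1D\sum_j|x_i^{(j)}-x^{(j)}|^{1/2}$ satisfy $\ex[\sum_iv_ia_i]\le8\sqrt\eps$.

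Each of the events $v=0$, $\|v\|_2>1368\eps$ and $\sum_iv_ia_i>32\sqrt\eps$ has probability at most $1/4$. When none occurs, \eqref{eq:many} gives at least $(2736\eps)^{-2}$ indices with $a_i\le64\sqrt\eps$. The expected number of such indices is therefore at least $(5472\eps)^{-2}$.

On the other hand, the set $\{\Delta\in\R^D:\sum_j|\Delta_j|^{1/2}\le Du\}$ has volume $4^D(Du)^{2D}/(2D)!\le(eu)^{2D}$. With $u=64\sqrt\eps$, the same expected number is at most $n(4096e^2\eps)^D$. Comparing the two bounds gives $n(4096e^2\eps)^{D+2}\ge1$, and so $\eps=\Omega(n^{-1/(D+2)})$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

\emph{Upper bound.} We use an entropy argument familiar from correlation rounding \citep{rt}. Fix $\calD$, $\mu$ and $m$, and draw $c_1,\dots,c_m\sim\mu$ independently. For fixed routers and $x\sim\calD$, the chain rule for Shannon entropy gives
\[
\sum_{t=1}^mH\big(c_t(x)\mid c_1(x),\dots,c_{t-1}(x)\big)\le\ln\Pi(m).
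\]
By averaging, there are an index $t$ and routers $c_1,\dots,c_{t-1}$ whose cells satisfy $\ex_{c\sim\mu}[H(c(x)\mid\text{cell of }x)]\le\ln\Pi(m)/m$. Two independent draws from a distribution $\nu$ differ with probability $\sum_a\nu_a(1-\nu_a)\le H(\nu)$. So Lemma~\ref{lem:cells} yields
\[
\Gamma_n\le\frac{\ln\Pi(m)}m+2\sqrt{\frac{\Pi(m)}n}.
\]
Let $s'>s$. For large $m$ we have $\Pi(m)\le m^{s'}$. With $n=\lceil m^{s'+2}\rceil$, Remark~\ref{rem:infinite} gives $\calR_n\le6(s'\ln m+2)/m$ for all $\calD$ and $d$. This is at most $\eps$ for some $m=\eps^{-1-o(1)}$. Hence the limit superior is at most $s'+2$, for every $s'>s$.

\emph{Lower bound.} Choose $m$ routers that cut out $M=\Pi(m)$ cells, and let $\mu$ be uniform on them. Let $\calD$ give the cells equal mass, with an independent uniform identifier. Points in different cells are at distance at least $1/m$. Put $n=Mm^2$. With probability at least $1/2$, no $z_j$ with $j\le M/2$ lies in the cell of $x$, and then $\varphi_\mu(x)\ge\min\{1/m,\sqrt{M/(2n)}\}$. Thus $\Gamma_n\ge1/(3m)$.

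For large $d$, Theorem~\ref{thm:main} and Remark~\ref{rem:infinite} give $\calR_n>\eps_m$, where $\eps_m=c_2/(m\ln(12m))$ for a universal $c_2>0$. A learner can discard samples, so $\calR_n$ is nonincreasing in $n$. It follows that $n^*(\eps_m)>\Pi(m)\,m^2$. Since $\ln(1/\eps_m)\sim\ln m$, the limit superior is at least $s+2$. \qed

\end{document}
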